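# Low-Temperature $q$-Learning for Continuous-Time Jump Markov Decision Processes: A Sharp Error Rate with Applications to Network Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $q$-learning algorithm of Meng, Chen and Gao (2026) for continuous-time jump Markov decision processes (CTJMDPs), an action drawn at a grid point stays in force after the state jumps, and is then used to train the policy of the new state. We ask what this does to the learned policy. For tabular Gamma policies with small temperature $\gamma$ and grid spacing $\Delta$, we prove that the long-run loss per episode of the projected algorithm is almost surely of order $\gamma+\min\{1,\Delta/\gamma\}^2$. The upper bound holds for smooth finite-state models with a nondegenerate optimal action. The matching lower bound holds whenever an explicit least-squares quantity is nonzero, which we verify for both airline networks in that paper. The best temperature therefore gives a loss of order $\Delta^{2/3}$, although the grid itself costs only $O(\Delta)$. Annealing the temperature to zero leaves a loss that no refinement of the grid removes. Omitting post-jump observations from the policy update restores the bound $O(\gamma+\Delta)$. On a single flight leg, we show that the critical temperature is $\Delta^2$ instead of $\Delta$.

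## 1 Introduction

Continuous-time reinforcement learning (RL) defines its learning targets before time is discretized, so that algorithms remain reliable when decisions are frequent. An implementation still has two small parameters. The temperature $\gamma$ controls how much the policy randomizes, and the spacing $\Delta$ controls how often actions are drawn. One hopes that the learned policy is nearly optimal whenever both are small.

This paper examines that hope for the algorithm of Meng et al. (2026). Their update follows the observed path through every jump. Between a jump from $y$ to $x$ and the next grid point, the policy at $x$ is therefore trained on an action that was drawn for $y$. We call this a *held action*. Held actions make up a fraction of order $\Delta$ of the data, and they do not disturb the martingale property of an exact $q$-function. The algorithm, however, uses the log-density of a Gamma distribution as its $q$-function. *Does it still learn a nearly optimal policy when $\gamma$ and $\Delta$ are small?*

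The answer depends on their ratio. The update fits the $q$-function to the Hamiltonian over the actions observed in each state. The state's own draws have variance of order $\gamma$, and they pull the mean action toward the optimum with strength $\gamma$. Held actions lie at a distance of order one, where the Gamma shape fits imperfectly, and they push with strength $\Delta$. The mean action is thus displaced by about $\Delta/\gamma$, even though Gamma policies can approximate the optimal control arbitrarily well.

### 1.1 Contributions

- First, we determine the order of the long-run loss (Theorem 1). The bounds apply to the random iterates, with actor and critic learning simultaneously, and we do not assume that the iterates converge. We also show that a one-line change to the update gives loss $O(\gamma+\Delta)$, whatever the ratio of $\gamma$ to $\Delta$ (Theorem 2).

- Second, we apply the theory to dynamic pricing with exponential demand. The lower bound holds for almost all demand parameters in a broad class of networks, and for all demand parameters in the two networks of Meng et al. (Theorem 3). On a single leg, the rest points of the algorithm are asymptotically optimal if and only if $\Delta^2/\gamma\to0$ (Theorem 4).

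### 1.2 Related Work

**Continuous-time $q$-learning.** The martingale method is due to Jia and Zhou (2023). The update and the Gamma policies studied here are those of Meng et al. (2026), who leave the behavior of the iterates open. The discretized algorithms of Jia and Zhou evaluate the score only at the state where the action was drawn, and our correction recovers this feature. The principle that an inexact advantage model still yields the policy gradient when it is fitted on the policy's own actions goes back to Sutton et al. (2000).

**Errors caused by a decision grid.** For diffusions, Jia et al. (2025) show that grid sampling biases orthogonality conditions and policy gradient estimators by $O(\Delta)$ at a fixed policy. Pham et al. (2026) bound the loss of the exact regularized Bellman policy by $O(\gamma|\log\gamma|+\gamma^{-N}\Delta|\log\Delta|)$, where $N$ is the action dimension. Closest to our setting, Zhong and Ouyang (2026, Theorems 4.1 and 5.2) study risk-sensitive jump control. They identify the order-$\Delta$ loss of the best grid policy and prove that Gibbs policies built from the exact Hamiltonian lose $O(\gamma+\Delta)$.

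These results concern fixed policies or policies computed from a model. Ours concern the policies that $q$-learning produces, for which the bound $O(\gamma+\Delta)$ turns out to be false.

**Notations.** Positive constants $c,C$ may change from line to line. They depend on the model and on the projection intervals below, but not on $\gamma$, $\Delta$ or the current parameters. The same applies to $O(\cdot)$. We write $f\asymp f'$ for $cf'\le f\le Cf'$. For $a,m>0$, let
$$B(a,m)=a/m-1-\log(a/m).$$
On vectors, $B$ acts coordinatewise.

## 2 Finite-Horizon CTJMDPs

We use the model of Meng et al. (2026) with a finite state space $\mathcal X$, an initial state $x_0$ and a horizon $T$. An action is a vector with finitely many positive coordinates. Only those in a set $\mathcal J(x)$ affect the rates and rewards at $x$. Any action in a formula for state $x$ is restricted to these coordinates.

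The rate from $x$ to $y\ne x$ is $\lambda(y\mid t,x,a)$, and $\lambda(x\mid t,x,a)$ is minus the sum of these rates. The running, jump and terminal rewards are $r$, $\rho$ and $h$. Put
$$R(t,x,a)=r(t,x,a)+\sum_{y\ne x}\rho(t,x,a,y)\lambda(y\mid t,x,a),$$
$$H(t,x,a,v)=R(t,x,a)+\sum_yv(t,y)\lambda(y\mid t,x,a).$$
The optimal value solves $\partial_tV^*+\sup_aH(t,x,a,V^*)=0$ with $V^*(T,\cdot)=h$. Define
$$\theta^*(t,x)=-\partial_tV^*(t,x),\qquad g(t,x,a)=\theta^*(t,x)-H(t,x,a,V^*)\ge0.$$
Thus $g$ is the rate at which action $a$ loses value.

**Assumption 1.**

(i) The functions $\lambda$ and $R$ have bounded continuous derivatives of orders $0,1,2$ in $(t,a)$. The reward $r$ is bounded, and $|\rho|\le C(1+|a|)$.

(ii) For $y\ne x$, the rate $\lambda(x\mid\cdot,y,\cdot)$ is either identically zero or everywhere positive. In the second case we write $y\to x$ and require $\mathcal J(x)\subseteq\mathcal J(y)$. Every state is reachable from $x_0$, and $\mathcal J(x_0)\neq\emptyset$.

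(iii) There are a compact interval $\mathsf M\subset(0,\infty)$ and actions $a^*(t,x)$, Lipschitz in $t$ and with coordinates in the interior of $\mathsf M$, such that $g(t,x,a^*)=0$ and
$$(a-a^*)\cdot\nabla_ag(t,x,a)\ge c|a-a^*|^2,\qquad a\in\mathsf M^{\mathcal J(x)}.\tag{1}$$

On $\mathsf M^{\mathcal J(x)}$, both $g(t,x,a)$ and $\sum_jB(a_j,a_j^*)$ are comparable to $|a-a^*|^2$. Fix a compact interval $\mathsf K\subset(0,\infty)$ that contains all ratios of the first to the second. Fix also a compact interval $\Theta$ whose interior contains all values $H(t,x,a,V^*)$ with $a\in\mathsf M^{\mathcal J(x)}$.

## 3 The $q$-Learning Algorithm with Gamma Policies

Let $\Delta=T/K$ and $t_i=i\Delta$, and call $I_i=(t_i,t_{i+1}]$ a *cell*. The parameter $z$ is a table with one entry
$$(\theta_{i,x},m_{i,x},k_{i,x})\in\Theta\times\mathsf M^{\mathcal J(x)}\times\mathsf K^{\mathcal J(x)}$$
for each cell and state. Let $Z$ be the box of all tables.

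The critic $J(\cdot,x)$ is continuous, has slope $-\theta_{i,x}$ on $I_i$, and equals $h(x)$ at $T$. The policy $\pi_{i,x}$ has independent Gamma coordinates with means $m_j$ and shapes $k_j/\gamma$, as in Meng et al. (2026, Section 5). Its $q$-function is
$$q_{i,x}(a)=\gamma\log\pi_{i,x}(a)=-k\cdot B(a,m)-\gamma\sum_j\log a_j+\gamma\sum_j\phi(k_j/\gamma),\tag{2}$$
where $\phi(s)=s\log s-s-\log\Gamma(s)$. Writing $\mathbb E_{i,x}$ for expectation over $a\sim\pi_{i,x}$, the scores are
$$\partial_{m_j}q=\frac{k_j(a_j-m_j)}{m_j^2},\qquad \partial_{k_j}q=\mathbb E_{i,x}B(a_j,m_j)-B(a_j,m_j).$$
At $\gamma=0$ we take limits, so that $\pi_{i,x}$ is the point mass at $m$ and $q=-k\cdot B$.

In each episode, an action is drawn from $\pi_{i,X_{t_i}}$ and held throughout $I_i$. Let $Y_t$ be the accumulated running and jump reward. On $I_i$, set
$$dM_t=dJ(t,X_t)+dY_t-q_{i,X_{t-}}(a_t)\,dt.$$
The increments are
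$$\mathcal I^\theta_{i,x}=\int_{I_i}\mathbf 1_{\{X_{t-}=x\}}\,dM_t,\qquad
\mathcal I^{(m,k)}_{i,x}=\int_{I_i}\mathbf 1_{\{X_{t-}=x\}}\,\omega_t\,\nabla_{(m,k)}q_{i,x}(a_t)\,dM_t.\tag{3}$$
Here $\omega_t=1$ if $X_{t-}=X_{t_i}$, and otherwise $\omega_t$ equals a constant $\omega\in\{0,1\}$. The choice $\omega=1$ is the actor increment of Meng et al., whose quadrature formula is exact for these tables. We call $\omega=0$ the *masked update*.

After episode $n$, the table becomes
$$z_{n+1}=\Pi_Z(z_n+\alpha_n\mathcal I_n),\qquad \alpha_n\downarrow0,\quad n\alpha_n\to\infty,\tag{4}$$
where $\Pi_Z$ is the projection onto $Z$. Episode $n$ uses a deterministic temperature $\gamma_n>0$, with $\gamma_n\to\gamma\ge0$. This covers both a fixed temperature and annealing.

The *loss* $L_\gamma(z)$ is $V^*(0,x_0)$ minus the expected total reward of an episode run with table $z$ at temperature $\gamma$.

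**Remark 1.** Compared with the experiments of Meng et al., we use tables and projected steps in place of neural networks and Adam. We also draw only the coordinates in $\mathcal J(x)$, and use the indicator test process for the critic. Remark 3 shows that Theorems 1 and 2 also hold with an exactly solved critic.

## 4 Main Theoretical Results

### 4.1 Balanced Laws

Let $F(z)$ be the expectation of the increment (3) at temperature $\gamma$. We describe the iterates through a property of their empirical distribution.

**Definition 1.** A probability measure $Q$ on $Z$ is *balanced* if, for every $\bar z\in Z$ and every scalar coordinate $\iota$,
$$\int(z_\iota-\bar z_\iota)F_\iota(z)\,Q(dz)\ge0.\tag{5}$$
A table $z$ is a *rest point* if the point mass at $z$ is balanced.

Rest points are the fixed points of the continuous map $z\mapsto\Pi_Z(z+F(z))$, so they exist by Brouwer's theorem. They include every solution in $Z$ of the orthogonality conditions $F(z)=0$. The next result applies the regret argument of Zinkevich (2003).

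**Proposition 1.** *Suppose Assumption 1 holds. Almost surely, every limit point of the average loss $N^{-1}\sum_{n\le N}L_{\gamma_n}(z_n)$ equals $\int L_\gamma\,dQ$ for some balanced $Q$.*

### 4.2 The Holding Bias and the Loss Bounds

Let $p_t^*$ be the law of the state under the optimal control $a^*$. Fix $(t,x)$ and write $a^*=a^*(t,x)$. For each $y\to x$, define
$$a_y=a^*(t,y),\qquad u_y=a_y-a^*,\qquad w_y=p_t^*(y)\,\lambda(x\mid t,y,a_y),$$
$$e_y(k)=k\cdot B(a_y,a^*)-g(t,x,a_y).$$
The weight $w_y$ is the rate at which the action $a_y$ is carried into $x$. The residual $e_y(k)$ is the error at that action of a Gamma $q$-function whose peak is correctly placed.

Let $\bar k$ minimize $\sum_yw_ye_y(k)^2$ over $\mathsf K^{\mathcal J(x)}$. The *holding bias* is the vector
$$b(t,x)=\sum_{y\to x}w_y\,e_y(\bar k)\,u_y.\tag{6}$$
By strict convexity of the squared norm, the numbers $w_ye_y(\bar k)$ do not depend on the choice of minimizer. Since limits of minimizers are minimizers, $b$ is continuous in $t$.

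Set
$$\Psi(\gamma,\Delta)=\gamma+\min\{1,\Delta/\gamma\}^2,\qquad\Psi(0,\Delta)=1.$$

**Theorem 1 (Loss of $q$-learning).** *Suppose Assumption 1 holds and $\omega=1$. There are $\varepsilon_0,c,C>0$ such that, for $0<\Delta\le\varepsilon_0$ and $0\le\gamma\le\varepsilon_0$, every balanced law $Q$ satisfies:*

*(i) $\int L_\gamma\,dQ\le C\,\Psi(\gamma,\Delta)$;*

*(ii) $\int L_\gamma\,dQ\ge c\,\Psi(\gamma,\Delta)$, provided that $b\not\equiv0$.*

*In particular, if $b\not\equiv0$, then almost surely*
$$c\,\Psi\le\liminf_{N\to\infty}\frac1N\sum_{n\le N}L_{\gamma_n}(z_n)\le\limsup_{N\to\infty}\frac1N\sum_{n\le N}L_{\gamma_n}(z_n)\le C\,\Psi.$$

When $b\not\equiv0$, the theorem has three consequences.

1. As $\gamma,\Delta\to0$, the long-run loss vanishes if and only if $\Delta/\gamma\to0$.
2. The best temperature in $[0,\varepsilon_0]$ has order $\Delta^{2/3}$, and so does the resulting loss. By comparison, holding the optimal action over each cell loses only $O(\Delta)$, by (14) below.
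3. If $\gamma_n\to0$ on a fixed grid, the long-run loss is at least $c$, however fine the grid and however slow the annealing.

The next result shows that held actions are responsible for all three.

**Theorem 2 (Loss of the masked update).** *Suppose Assumption 1 holds and $\omega=0$. There are $\varepsilon_0,C>0$ such that, for $0<\gamma,\Delta\le\varepsilon_0$, every balanced law satisfies $\int L_\gamma\,dQ\le C(\gamma+\Delta)$. Almost surely, the same bound holds for the upper limit of the average loss.*

## 5 Case Study: Network Dynamic Pricing

In the model of Gallego and van Ryzin (1997), the state lists the seats left on each flight leg. Itinerary $j$ uses the legs marked by a nonzero $0$–$1$ vector $A_j$, and these vectors are distinct. Thus $\mathcal J(x)=\{j:A_j\le x\}$. At price $a_j$, an available itinerary sells at rate $\lambda_j(a_j)=\mu_je^{-\beta_ja_j}$, where $\mu_j,\beta_j>0$. A sale earns $a_j$ and moves the state to $x-A_j$. There are no other rewards, and we keep only the states reachable from $x_0$.

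Since $V^*$ is nondecreasing in capacity,
$$a_j^*(t,x)=\beta_j^{-1}+V^*(t,x)-V^*(t,x-A_j)\ge\beta_j^{-1},\qquad \partial_{a_j}g=\beta_j\lambda_j(a_j)(a_j-a_j^*).$$
Assumption 1 therefore holds for any compact interval $\mathsf M\subset(0,\infty)$ whose interior contains the optimal prices.

Define $\kappa_j$ by the following identity, and by continuity at $a=m$:
$$\kappa_j(a,m)B(a,m)=\int_m^a\beta_j\lambda_j(s)(s-m)\,ds=\int_m^a\beta_jm\,s\lambda_j(s)\,\partial_sB(s,m)\,ds.\tag{7}$$
Then $g=\sum_j\kappa_j(a_j,a_j^*)B(a_j,a_j^*)$. Moreover, $\kappa_j(a,m)$ is $\beta_jm$ times a weighted average of the revenue rate $s\lambda_j(s)$ between $m$ and $a$. We take any $\mathsf K$ whose interior contains all values $\beta_jms\lambda_j(s)$ with $m,s\in\mathsf M$.

**Remark 2.** With Lebesgue reference measure on unbounded prices, the entropy-regularized value of this model is infinite. Indeed, revenue is nonnegative, and the entropy of a Gamma law of fixed shape diverges with its mean. We therefore measure performance against $V^*$, as the experiments of Meng et al. do.

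### 5.1 Networks

**Theorem 3.** *Suppose that every leg has capacity at least two and has its own single-leg itinerary, and that some itinerary uses exactly two legs. Fix $T$ and $(\beta_j)$.*

*(i) If some leg is used only by its single-leg itinerary and by one two-leg itinerary, then $b\not\equiv0$ for every $(\mu_j)$.*

*(ii) In general, $b\not\equiv0$ for Lebesgue-almost every $(\mu_j)$.*

Part (i) covers both examples of Meng et al. (2026, Sections 5.1 and 5.2). Either leg of their small network qualifies. In their large network, the leg from node 1 to node 2 is used only by itineraries 1 and 3.

### 5.2 A Single Leg

On a single leg, each state has at most one predecessor. The shape parameter can fit that one held price exactly, so $b\equiv0$. Prices held through two sales then become decisive.

**Theorem 4.** *Consider one leg with capacity $x_0\ge3$ and one itinerary, and let $\omega=1$. Take any sequence $(\gamma,\Delta)\to(0,0)$ with $\gamma>0$, and any rest point $z$ for each pair. Then $L_\gamma(z)\to0$ if and only if $\Delta^2/\gamma\to0$.*

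## 6 Conclusion and Future Work

Training on held actions ties the usable temperature of $q$-learning to the decision grid. In the pricing networks above, the temperature must be much larger than $\Delta$, and the best loss has order $\Delta^{2/3}$. The masked update removes this restriction and needs no knowledge of the rates.

Our constants depend on the instance, so we make no claim about the size of the effect in the neural network experiments of Meng et al. The dependence on network size, bounds after finitely many episodes, and approximators that share parameters across states remain open.

## Appendix A: Proofs of Statements

We first record three groups of elementary facts.

**Gamma moments.** Under $\pi_{i,x}$, the variable $G=a_j/m_j$ has shape and rate $k_j/\gamma$. We have $\mathbb EG=1$ and $\mathbb E\log G=O(\gamma)$. The cumulants of $G$ and $\log G$ of order $l\ge2$ are $O(\gamma^{l-1})$. Also $0\le B(a_j,m_j)\le(G-1)\log G$. Hence, in every $L^p$ with $p<\infty$,
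$$a_j-m_j=O(\sqrt\gamma),\qquad\log(a_j/m_j)=O(\sqrt\gamma),\qquad B(a_j,m_j)=O(\gamma).\tag{8}$$
Both scores have mean zero. Since $\operatorname{Var}G=\operatorname{Cov}(G,\log G)=\gamma/k_j$,
$$\mathbb E_{i,x}[\partial_{m_j}q\,(a_l-m_l)]=\gamma\mathbf 1_{\{j=l\}},\qquad\mathbb E_{i,x}[\partial_{k_j}q\,(a_l-m_l)]=0.\tag{9}$$
By Stirling's formula, the last term of (2) is $O(\sqrt\gamma)$.

**Transition probabilities.** Let $d(y,x)$ be the length of a shortest directed path from $y$ to $x$, and put $d(x)=d(x_0,x)$. For $s\in I_i$, let $P_s^a(y,x)$ be the transition probability from time $t_i$ to time $s$ under the constant action $a$. The forward equation gives
$$\begin{gathered}
P_s^a(y,x)\le C(s-t_i)^{d(y,x)},\qquad|P_s^a(y,x)-P_s^{a'}(y,x)|\le C\Delta|a-a'|,\\
P_s^a(y,x)=\mathbf 1_{\{y=x\}}+(s-t_i)\lambda(x\mid t_i,y,a)+O(\Delta^2).
\end{gathered}\tag{10}$$
Write $p_i(x)=\mathbb P(X_{t_i}=x)$. For small $\gamma$ and $i\ge1$, uniformly in $z$,
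$$p_i(x)\asymp t_i^{d(x)},\qquad p_t^*(x)\asymp t^{d(x)}.\tag{11}$$
The upper bounds hold because reaching $x$ takes at least $d(x)$ jumps.

For the lower bounds, fix a shortest path. The density of following it with given jump times, and making no other jump, is at least $e^{-CT}$ times the expected product of its rates. This expectation is at least $c$, because each action involved lies in a fixed compact set with conditional probability at least $1/2$. Integrating over the jump times gives (11).

**The mean increment.** For the entry $(i,x)$, let $\zeta$ be $1$, $\partial_{m_j}q$ or $\partial_{k_j}q$, according to the coordinate. Compensating the jumps in (3) shows that this coordinate of $F$ equals
$$\sum_y\omega_y\,p_i(y)\int_{I_i}\mathbb E_{i,y}\big[\zeta(a)D_s(a)P_s^a(y,x)\big]\,ds,\tag{12}$$
where
$$D_s(a)=H(s,x,a,J)-\theta_{i,x}-q_{i,x}(a).$$
The sum runs over the states from which $x$ can be reached. The factor $\omega_y$ is $\omega$ if $y\ne x$ and $\zeta$ is a score, and is $1$ otherwise.

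### A.1 Proof of Proposition 1

The action laws are weakly continuous in $(z,\gamma)$, including at $\gamma=0$. For bounded temperatures, every moment of $a_j$ and $\log a_j$ is uniformly bounded. Thus $F$ and $L_\gamma$ are jointly continuous in $(z,\gamma)$. The number of jumps is dominated by a Poisson variable, so the increments have bounded conditional fourth moments.

Fix one coordinate and suppress its index. The projection is nonexpansive, so
$$2(z_n-\bar z)\mathcal I_n\ge\frac{(z_{n+1}-\bar z)^2-(z_n-\bar z)^2}{\alpha_n}-\alpha_n\mathcal I_n^2.$$
Summation by parts gives
$$\frac2N\sum_{n\le N}(z_n-\bar z)\mathcal I_n\ge-\frac C{N\alpha_N}-\frac1N\sum_{n\le N}\alpha_n\mathcal I_n^2.$$
By the strong law for martingale differences, $\mathcal I_n$ and $\mathcal I_n^2$ may be replaced by their conditional means, with an error that vanishes almost surely. The right side then tends to zero.

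Hence every weak limit point of the empirical laws of $(z_n)$ satisfies (5). It suffices to check the two endpoint values of $\bar z$ in each coordinate, so only finitely many null sets are excluded. Compactness of $Z$ and continuity of the loss complete the proof. ∎

### A.2 Three Lemmas

From now on, $\gamma$ and $\Delta$ are small, $\varepsilon=\sqrt\gamma+\Delta$, and $1\le i\le K-1$. Given a law $Q$ on $Z$, let $\|\cdot\|$ be the norm of $L^2(Q)$. Set
$$\mathsf m_{i,x}=\|m_{i,x}-a^*(t_i,x)\|,\qquad\ell=\Delta\sum_{i\ge1}\sum_xt_i^{d(x)}\mathsf m_{i,x}^2.$$

**Lemma 1.** *For every law $Q$ on $Z$,*
$$c(\gamma+\ell)-C\Delta\le\int L_\gamma\,dQ\le C(\gamma+\ell+\Delta).\tag{13}$$

*Proof.* Apply Dynkin's formula to $V^*$ on each cell. Since $g$ is bounded and Lipschitz in time, (10) gives
$$L_\gamma(z)=\mathbb E\int_0^Tg(s,X_{s-},a_s)\,ds=\Delta\sum_{i\ge1}\sum_xp_i(x)\,\mathbb E_{i,x}g(t_i,x,a)+O(\Delta).\tag{14}$$
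Taylor's formula gives $g\le C|a-a^*|^2$ everywhere. By (1), $g\ge c|a-a^*|^2$ on $\mathsf M^{\mathcal J(x)}$. This extends to a slightly larger box, because $g$ is Lipschitz and $a^*$ stays away from the boundary.

By the fourth moment bound in (8), actions outside the larger box contribute $O(\gamma^2)$ to $\mathbb E_{i,x}|a-a^*|^2$. Hence $\mathbb E_{i,x}g\asymp|m-a^*|^2+\gamma$ when $\mathcal J(x)\neq\emptyset$, and otherwise $g=0$. Now apply (11). ∎

Fix an entry $(i,x)$ and drop its indices. Write $t=t_i$, $m_y=m_{i,y}$ and $\hat H(a)=H(t,x,a,J)$. Denote the term $y=x$ of (12) by $\Delta p_i(x)f$. Denote the sum of the other terms, without the factors $\omega_y$, by $\frac12\Delta^2\tilde f$. Superscripts indicate the coordinate.

**Lemma 2.** *Uniformly in $z$, $i$ and $x$,*
$$f^\theta=\hat H(m)-\theta+O(\varepsilon),\qquad f^m=\gamma\nabla\hat H(m)+O(\gamma\varepsilon),\qquad f^k=O(\gamma(\gamma+\Delta)).\tag{15}$$
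*If $\zeta^0$ denotes $\zeta$ at temperature zero, then*
$$\tilde f=\sum_{y\to x}p_i(y)\lambda(x\mid t,y,m_y)\,\zeta^0(m_y)\big[\hat H(m_y)-\theta+k\cdot B(m_y,m)\big]+O(\varepsilon),\tag{16}$$
$$|\tilde f|\le C\,t^{\max\{d(x)-1,\,0\}}.\tag{17}$$

*Proof.* For $s\in I_i$, the function $H(s,x,\cdot,J)$ has bounded second derivatives. It and its gradient are within $O(\Delta)$ of $\hat H$ and $\nabla\hat H$. By (2) and (8), in every $L^p(\pi_{i,x})$,
$$D_s(a)=D_s(m)+\nabla_aH(s,x,m,J)\cdot(a-m)+O(\gamma),\qquad D_s(m)=\hat H(m)-\theta+O(\varepsilon).$$
By (10), $P_s^a(x,x)=P_s^m(x,x)+O(\Delta|a-m|)$ and $P_s^m(x,x)=1+O(\Delta)$.

Multiply these expansions by $\zeta$ and take expectations. The scores have mean zero and sizes $O(\sqrt\gamma)$ and $O(\gamma)$, respectively. Together with (9), this gives (15).

For $y\neq x$, insert the expansion of $P_s^a(y,x)$ from (10). Under $\pi_{i,y}$, each of $\zeta$, $D_s$ and $\lambda$ is within $O(\sqrt\gamma)$ in $L^4$ of its value at $m_y$. This gives (16).

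Finally, $\Delta\le t$ and $d(y)+d(y,x)\ge d(x)$. For $y\ne x$ we therefore have
$$p_i(y)P_s^a(y,x)\le C\Delta\,t^{d(y)+d(y,x)-1}\le C\Delta\,t^{\max\{d(x)-1,0\}},$$
which proves (17). ∎

Define $\Lambda_i=\log(eT/t_i)$, and note that $\Delta\sum_{l\ge i}t_l^{-1}\le\Lambda_i$. We measure errors by the bounded quantities
$$v_i=\varepsilon+\max_y\sup_{s\ge t_i}|J(s,y)-V^*(s,y)|,$$
$$\mathcal E_i=v_i+\sum_y\Big(|m_{i,y}-a^*(t_i,y)|+|\theta_{i,y}-\theta^*(t_i,y)|+|p_i(y)-p^*_{t_i}(y)|\Big).$$

**Lemma 3.** *Let $Q$ be balanced.*

*(a) We have $\|\theta_{i,x}-\theta^*(t_i,x)\|\le C(\mathsf m_{i,x}+\|v_i\|+\Delta/t_i)$ and*
$$\|v_i\|\le C\Big(\sqrt\gamma+\Delta\Lambda_i+\Delta\sum_{l\ge i}\sum_x\mathsf m_{l,x}\Big).$$

*(b) If $\gamma>0$, then*
$$\mathsf m_{i,x}\le C\Big(\|v_i\|+\omega\frac\Delta\gamma\,t_i^{-d(x)}\|\tilde f^m\|\Big).$$

*(c) If $\omega=1$, then, with the quantities of Section 4.2 evaluated at $(t_i,x)$,*
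$$\sum_yw_y\|e_y(k)-e_y(\bar k)\|^2+\sum_j\Big\|\tilde f^m_j-\frac{k_jb_j}{(a_j^*)^2}\Big\|^2\le C\Big(\|\mathcal E_i\|+t_i^{d(x)}\frac{\gamma^2}\Delta\Big).$$

*(d) Fix $0<t'<t''<T$. For small $\Delta$, some $t_i\in[t',t'']$ satisfies $\|\mathcal E_i\|\le C(\sqrt\ell+\varepsilon)$, where $C$ may depend on $t'$ and $t''$.*

*Proof.* (a) By (15), $f^\theta=\theta^*-\theta+O(|m-a^*|+v_i)$. Use (5) with $\bar z_\iota=\theta^*(t_i,x)$. Then (11), (17) and the Cauchy–Schwarz inequality give the first bound.

Since $\theta^*$ is Lipschitz in time,
$$v_i\le C\varepsilon+\Delta\sum_{l\ge i}\sum_x|\theta_{l,x}-\theta^*(t_l,x)|.$$
Take norms, insert the first bound, and apply the backward discrete Gronwall inequality.

(b) By (15), $f^m=-\gamma\nabla_ag(t_i,x,m)+O(\gamma v_i)$. Sum (5) over the coordinates of $m$, comparing with $a^*(t_i,x)$. By (1) and (11),
$$c\gamma t_i^{d(x)}\mathsf m_{i,x}^2\le C\,\mathsf m_{i,x}\big(\gamma t_i^{d(x)}\|v_i\|+\omega\Delta\|\tilde f^m\|\big).$$

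(c) The sum in (16) is Lipschitz in the quantities measured by $\mathcal E_i$. Hence
$$\tilde f^k=-\sum_yw_ye_y(k)B(a_y,a^*)+O(\mathcal E_i),\qquad
\tilde f^m_j=\frac{k_j}{(a_j^*)^2}\sum_yw_ye_y(k)u_{y,j}+O(\mathcal E_i).\tag{18}$$
Sum (5) over the coordinates of $k$, comparing with $\bar k$. Since $(k-\bar k)\cdot B(a_y,a^*)=e_y(k)-e_y(\bar k)$ and $\gamma\le\mathcal E_i$, we obtain
$$\int\sum_yw_y\big(e_y(k)-e_y(\bar k)\big)e_y(k)\,dQ\le C\big(\|\mathcal E_i\|+t_i^{d(x)}\gamma^2/\Delta\big).$$
Optimality of $\bar k$ gives $\sum_yw_y(e_y(k)-e_y(\bar k))e_y(\bar k)\ge0$. Subtracting this bounds the first sum in (c). The second sum is then bounded by means of (6), (18) and $\|\mathcal E_i\|^2\le C\|\mathcal E_i\|$.

(d) Over cell $l$, compare the transition matrices of the grid process and the optimal process. By (10), their rows at $x$ differ in $\ell^1$ by at most $C\Delta(|m_{l,x}-a^*(t_l,x)|+\varepsilon)$. Stochastic matrices do not increase $\ell^1$ distances, so
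$$\sum_y|p_i(y)-p^*_{t_i}(y)|\le C\varepsilon+C\Delta\sum_{l\ge1}\sum_xp_l(x)|m_{l,x}-a^*(t_l,x)|.$$
By (11) and Cauchy–Schwarz, the norm of the right side is at most $C(\sqrt\ell+\varepsilon)$. Likewise, $\Delta\sum_{t_l\ge t'}\sum_x\mathsf m_{l,x}\le C\sqrt\ell$. Part (a) now bounds the average of $\|\mathcal E_i\|$ over $t_i\in[t',t'']$ by $C(\sqrt\ell+\varepsilon)$. ∎

### A.3 Proofs of Theorems 1 and 2

**A common estimate.** Let $\gamma>0$ and put $\sigma=\Delta+\omega\Delta/\gamma$. Lemma 3(b) and (17) give
$$\mathsf m_{i,x_0}\le C(\|v_i\|+\omega\sigma),\qquad\mathsf m_{i,x}\le C(\|v_i\|+\omega\sigma/t_i)\quad\text{for all }x.\tag{19}$$
Insert this in Lemma 3(a) and apply Gronwall's inequality again. Since $\Delta\sum_i\Lambda_i^2\le C$, we get
$$\|v_i\|\le C(\sqrt\gamma+\sigma\Lambda_i),\qquad\Delta\sum_i\|v_i\|^2\le C(\gamma+\sigma^2).\tag{20}$$

**Proof of Theorem 2.** For $\omega=0$, (19) and (20) give $\ell\le C(\gamma+\Delta^2)$. Apply Lemma 1 and Proposition 1. ∎

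**Proof of Theorem 1(i).** The loss is bounded, so we may assume $\Delta\le\gamma$. Then $\Delta\le\sigma\le2\Delta/\gamma$. By Lemma 1, it suffices to show that $\ell\le C(\gamma+\sigma^2)$. By (19) and (20), the states with $d(x)\ne1$ contribute at most this amount.

Let $d(x)=1$ and $t=t_i$. By the choice of $\mathsf K$, some admissible $k$ with equal coordinates has $e_{x_0}(k)=0$. Every other predecessor has $w_y\le Ct$. Therefore
$$|b(t,x)|^2\le C\sum_yw_ye_y(\bar k)^2\le Ct.$$
Both $p_i$ and $p_t^*$ put mass $1-O(t)$ on $x_0$. So (19), (20) and Lemma 3(a) give $\|\mathcal E_i\|\le C(\sqrt\gamma+\sigma/t+t)$. Parts (b) and (c) of Lemma 3 then yield
$$t\,\mathsf m_{i,x}^2\le C\Big(\|v_i\|^2+\sigma^2+\frac{\sigma^2\sqrt\gamma}t+\frac{\sigma^3}{t^2}+\frac{\sigma^2\gamma^2}\Delta\Big).$$

We sum this over $t_i\ge\sigma$, using (20) and
$$\frac{\sigma^2\sqrt\gamma}{t_i}\le\sigma^2+\gamma,\qquad\Delta\sum_{t_i\ge\sigma}\frac{\sigma^3}{t_i^2}\le2\sigma^2,\qquad\frac{\sigma^2\gamma^2}\Delta\le4\Delta\le4\gamma.$$
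These cells contribute at most $C(\gamma+\sigma^2)$ to $\ell$. The cells with $t_i<\sigma$ contribute at most $C\Delta\sum_{t_i<\sigma}t_i\le C\sigma^2$. ∎

**Proof of Theorem 1(ii).** Always $\Psi\ge\Delta^{2/3}$, so terms of order $\Delta$ are negligible compared with $\Psi$. If $\gamma\ge\Delta^{2/3}$, then $\Psi\le2\gamma$ and Lemma 1 suffices. Assume therefore that $0\le\gamma<\Delta^{2/3}$.

By continuity, there are $x$, $j$ and an interval $[t',t'']\subset(0,T)$ on which $b_j(\cdot,x)$ has a fixed sign and is bounded away from zero. We treat the positive case, the other being symmetric. Put $\eta=\sqrt\ell+\varepsilon$, which is bounded. By Lemma 3(d), choose $t_i\in[t',t'']$ with $\|\mathcal E_i\|\le C\eta$.

For this entry, (15) and $\nabla_ag(t_i,x,a^*)=0$ give $\|f^m\|\le C\gamma\eta$. Since $\gamma^2/\Delta\le\Delta^{1/3}$, Lemma 3(c) gives
$$\Big\|\frac{2F^m_j}{\Delta^2}-\frac{k_jb_j}{(a_j^*)^2}\Big\|\le C\Big(\frac{\gamma\eta}\Delta+\sqrt{\eta+\Delta^{1/3}}\Big).$$

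Fix $r_0>0$ smaller than the distance from the coordinates of all optimal actions to the boundary of $\mathsf M$. Apply (5) to the coordinate $m_j$ with $\bar z_\iota=a_j^*+r_0$. We have $k_jb_j/(a_j^*)^2\ge c$ and $\|m_j-a_j^*\|\le C\eta$, so
$$c\,r_0\le C\Big(\frac{\gamma\eta}\Delta+\sqrt{\eta+\Delta^{1/3}}\Big).$$
For small $\Delta$, this forces $\eta\ge c\min\{1,\Delta/\gamma\}$. Hence $\ell+\gamma+\Delta^2\ge c\Psi$, and Lemma 1 gives the claim. The almost sure statement follows from Proposition 1. ∎

**Remark 3 (An exact critic).** Suppose that only $(m,k)$ is updated, and that $J$ always solves the linear equation
$$-\partial_sJ(s,x)=\mathbb E\big[H(s,x,a_s,J)-q_{i,x}(a_s)\mid X_{s-}=x\big]\quad(s\in I_i),\qquad J(T,\cdot)=h.$$
This critic satisfies the orthogonality condition for every bounded test process $\xi(t,X_{t-})$, including the gradient tests of Meng et al.

The argument for (11) applies at every time. Together with (8) and (10), it shows that the coefficients of this equation are bounded. They are continuous in $(m,k,\gamma)$ at each time, so Proposition 1 still applies. The same estimates give $-\partial_sJ=\hat H(m)+O(\varepsilon+\Delta/t_i)$ throughout $I_i$. This is the first bound of Lemma 3(a), with a supremum over the cell. The balance condition for the critic was used nowhere else, so Theorems 1 and 2 hold for this critic too.

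### A.4 Proof of Theorem 3

Number the itineraries so that $A_1,A_2$ are single legs and $A_3=A_1+A_2$. In case (i), let $A_1$ be the distinguished leg. We examine the state $x=A_1$ as $\tau=T-t\downarrow0$. Only itinerary 1 is available there, and the predecessors are the states $y=A_1+A_j$.

Write $\beta=\beta_1$ and $r_j=\max_ss\lambda_j(s)=\mu_j/(e\beta_j)$. The equation for $V^*$ gives
$$V^*(t,y)=\tau\sum_{j\in\mathcal J(y)}r_j+O(\tau^2).$$
Consequently,
$$a^*=\beta^{-1}+r_1\tau+O(\tau^2),\qquad u_y=\tau U_y+O(\tau^2),\qquad U_y=-r_1+\sum_{j\in\mathcal J(y)\setminus\mathcal J(y-A_1)}r_j.$$

Put $B_y=B(a_y,a^*)$ and $\kappa_y=\kappa_1(a_y,a^*)$. Then $B_y=\frac12\beta^2\tau^2U_y^2+O(\tau^3)$. To expand $\kappa_y$, substitute $s=a^*+\xi u_y$ in (7). The averaging density of $\xi\in[0,1]$ is $2\xi(1+O(\tau))$, and
$$s\lambda_1(s)=r_1\Big[1-\tfrac12\beta^2\tau^2(r_1+\xi U_y)^2\Big]+O(\tau^3).$$
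It follows that
$$\kappa_{y'}-\kappa_y=\tfrac12\beta^2r_1\tau^2\big(\chi(U_y)-\chi(U_{y'})\big)+O(\tau^3),\qquad\chi(U)=\tfrac43r_1U+\tfrac12U^2.$$

We have $e_y(k)=B_y(k-\kappa_y)$, and every $\kappa_y$ lies in $\mathsf K$. So the minimizer satisfies $\bar k\sum_yw_yB_y^2=\sum_yw_yB_y^2\kappa_y$. By (6),
$$b(t,x)\sum_yw_yB_y^2=\sum_{y,y'}w_yw_{y'}u_yB_yB_{y'}^2(\kappa_{y'}-\kappa_y)=\frac{\beta^8r_1}{16}\,\tau^9\big(\Xi+o(1)\big),$$
where, with the weights evaluated at $t=T$,
$$\Xi=\sum_{y,y'}w_yw_{y'}U_y^3U_{y'}^4\big(\chi(U_y)-\chi(U_{y'})\big).$$
It therefore suffices to show that $\Xi\ne0$.

(i) For $y=A_1+A_j$, we have $U_y=-r_1$ if itinerary $j$ uses the first leg. We have $U_y=r_3$ if it uses the second leg but not the first. Otherwise $U_y=0$.

Let $W_-$ and $W_+$ be the total weights of the first two groups. They are positive, because the groups contain $2A_1$ and $A_1+A_2$, respectively. Since $\chi(-r_1)=-\frac56r_1^2<0<\chi(r_3)$,
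$$\Xi=W_-W_+(r_1r_3)^3(r_1+r_3)\big(\chi(r_3)-\chi(-r_1)\big)>0.$$

(ii) The value function solves
$$-\partial_tV^*(t,y)=\sum_{j\in\mathcal J(y)}r_j\exp\{-\beta_j(V^*(t,y)-V^*(t,y-A_j))\}.$$
This equation and the forward equation for $p^*$ depend analytically on $\mu$, and both are solvable on $[0,T]$ for all $\mu\ge0$. Hence $\Xi$ is real analytic on the open orthant and continuous on its closure.

Set $\mu_j=0$ for every itinerary on the first leg other than 1 and 3, and keep the other $\mu_j$ positive. The computation in (i) gives $\Xi>0$ at this point. Thus $\Xi$ is not identically zero on the open orthant, and its zero set there has measure zero. ∎

### A.5 Proof of Theorem 4

We drop the itinerary index and apply the lemmas to the point mass at $z$.

**Sufficiency.** Suppose $\Delta^2/\gamma\to0$, so that $\Delta\varepsilon=o(\gamma)$. For $x\ge1$, the maximizer of $\hat H$ is
$$\hat a=\beta^{-1}+J(t_i,x)-J(t_i,x-1),$$
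provided this is positive. Note that $|\hat a-a^*|\le2v_i$. Choose $v_0>0$ such that $v_i\le v_0$ implies two things: $\hat a\in\mathsf M$, and $\hat H(\mathsf M)$ lies in $\Theta$ at a fixed distance from its boundary.

Fix $t',\delta>0$. We claim that, far enough along the sequence, $|m-\hat a|<\delta$ for every entry with $t_i\ge t'$ and $v_i\le v_0$. While proving the claim, we let constants depend on $t'$ and $\delta$.

By Lemma 2, $F^\theta=\Delta p_i(x)[\hat H(m)-\theta+O(\varepsilon)]$. So (5) rules out a boundary value of $\theta$, and $\theta=\hat H(m)+O(\varepsilon)$. For $x<x_0$, put
$$m'=m_{i,x+1},\qquad u=m'-m,\qquad W=\frac{p_i(x+1)\lambda(m')}{2p_i(x)},$$
$$\hat e=\hat H(m')-\hat H(m)+kB(m',m).$$
For $x=x_0$, take $m'=m$ and $W=0$. Lemma 2 gives
$$\frac{F^m}{\Delta p_i(x)}=\gamma\beta\lambda(m)(\hat a-m)+W\Delta\frac k{m^2}\,u\hat e+o(\gamma),\qquad
\frac{F^k}{\Delta p_i(x)}=-W\Delta B(m',m)\hat e+o(\gamma).\tag{21}$$

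Suppose $|m-\hat a|\ge\delta$. By (5), $(m-\hat a)F^m\ge0$. The first formula in (21) then shows that $\hat e$ and $(\hat a-m)u$ have strictly opposite signs, and that $W\Delta|\hat e|\ge c\gamma$. With $\kappa=\kappa(m',m)\in\mathsf K$, identity (7) gives
$$\hat e=(\hat a-m)\int_m^{m'}\beta\lambda(s)\,ds+(k-\kappa)B(m',m).$$
The first term has the sign opposite to $\hat e$ and has size at least $c|u|$. So the second term has the sign of $\hat e$ and size at least $c|u|$. As $B(m',m)\le Cu^2$, this forces $|u|\ge c$.

Therefore $W\Delta(k-\kappa)B(m',m)\hat e\ge c\gamma$. The second formula in (21) gives $(k-\kappa)F^k<0$, which contradicts (5). This proves the claim.

It follows that $\mathsf m_{i,x}\le Cv_i+\delta$ for all $t_i\ge t'$, the case $v_i>v_0$ being trivial. Here $C$ does not depend on $t'$ or $\delta$. Lemma 3(a) and Gronwall's inequality give $v_i\le C\delta+o(1)$ on these cells. Hence $\ell\le C(\delta^2+t')+o(1)$. Since $\delta$ and $t'$ are arbitrary, Lemma 1 gives $L_\gamma(z)\to0$.

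**Necessity.** Suppose that $L_\gamma(z)\to0$ and that $\gamma=O(\Delta^2)$ along a subsequence. By Lemmas 1 and 3(d), a further subsequence has cells with $t_i\to t\in(0,T)$ and $\mathcal E_i\to0$.

Let $x=x_0-2$, and write $a_l=a^*(t,x+l)$ for $l=0,1,2$. Before time $T$, the optimal single-leg price is strictly decreasing in inventory (Gallego and van Ryzin 1994, Theorem 1). Thus $a_0>a_1>a_2\ge1/\beta$. The revenue rate $s\lambda(s)$ is strictly decreasing for $s\ge1/\beta$, so (7) gives
$$\kappa(a_1,a_0)<\kappa(a_2,a_0).\tag{22}$$

The single predecessor can be fitted exactly, so Lemma 3(c) gives $k\to\kappa(a_1,a_0)$. Also $m\to a_0$ and $\theta\to\theta^*(t,x)$. The limits of $m$ and $k$ are interior, so eventually $F^m=F^k=0$. Hence (12) vanishes whenever $\zeta$ is a linear combination of the two scores.

Choose $\zeta=-\partial_kq-\nu\,\partial_mq$, with the scalar $\nu$ determined by $\mathbb E_{i,x+1}\zeta=0$. Since $a_1\ne a_0$, this scalar converges, and $\zeta$ tends to
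$$\zeta_\infty(a)=B(a,a_0)-B(a_1,a_0)\frac{a-a_0}{a_1-a_0}.$$
This function is strictly convex and vanishes at $a_0$ and $a_1$, so $\zeta_\infty(a_2)>0$. The sum (12) has three terms.

- The term $y=x$ is $o(\Delta\gamma)=o(\Delta^3)$ by (15), because $\hat H'(m)\to0$.
- In the term $y=x+1$, the factor $\zeta$ has mean zero and standard deviation $O(\sqrt\gamma)$. By (8) and (10), the factor $D_sP_s^a(x+1,x)$ has standard deviation $O(\Delta\sqrt\gamma)$. The term is therefore $O(\Delta^2\gamma)=o(\Delta^3)$.
- For $y=x+2$, we have $P_s^a(x+2,x)=\frac12\lambda(a)^2(s-t_i)^2+O(\Delta^3)$. The term equals
$$\frac{\Delta^3}6\Big[p_t^*(x_0)\,\lambda(a_2)^2\,\zeta_\infty(a_2)\,B(a_2,a_0)\big(\kappa(a_1,a_0)-\kappa(a_2,a_0)\big)+o(1)\Big].$$

By (22), the sum is strictly negative for small $\Delta$. This contradicts the vanishing of (12). ∎
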